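# Bures-Wasserstein Barycenters With and Without Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Maunu, Le Gouic and Rigollet recover a rank $r$ positive semidefinite matrix in dimension $d$ from $O(dr)$ rank-one projections by whitening the data and computing a Bures-Wasserstein barycenter. We ask what the barycenter does when the data are not whitened. We find the high-dimensional limit of both barycenter problems, for a general link between signal and observations, and compute the sample size at which each detects the signal. For a flat spectrum, the unwhitened barycenter is asymptotically orthogonal to the target until $n=dr^3/(\mathbb E\chi_r)^2\approx dr^2$. For $r\ge3$, its error then decays only like $(d/n)^{1/4}$, with an explicit constant.

## 1 Introduction

Wasserstein barycenters (Agueh and Carlier, 2011) are a standard way to average distributions and covariance matrices. Their statistical theory follows the plug-in principle: the barycenter of a law is estimated by the barycenter of a sample (Kroshnin et al., 2021; Le Gouic et al., 2023; Santoro and Panaretos, 2023).

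Maunu, Le Gouic and Rigollet (2022), hereafter MLR, found such an average inside low-rank matrix recovery. Suppose that
$$y_i=x_i^\top Sx_i,\qquad x_i\sim N(0,I_d),\qquad i=1,\dots,n,\tag{1.1}$$
where $S$ is positive semidefinite (PSD) of rank $r$. The Bures-Wasserstein (BW) barycenter of the law of $yxx^\top$ is $S$. However, MLR do not use the plug-in estimator. They first replace $x_i$ by $C_n^{-1/2}x_i$, where $C_n=\frac1n\sum_i x_ix_i^\top$. Since $C_n$ is close to the identity once $n\gg d$, this looks like a small correction.

In this work we show that it changes the sample complexity by a factor of order $r$, and we locate both transitions exactly. Here is a heuristic for the gap. If $S$ has unit trace and a flat spectrum, the population objective separates $S$ from a spread-out matrix of unit trace by only about $1/(2r)$. Omitting the whitening perturbs the objective by $\langle C_n-I,\Sigma\rangle$, which can be of order $\sqrt{d/n}$. The two are comparable when $n\asymp dr^2$.

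**Main contributions.** We let $n/d\to\alpha$ with $r$ fixed.

1. We prove that each empirical barycenter problem converges to a population problem in which the sensing vector may be displaced, orthogonally to the signal, by any random vector with second moment at most $I/\alpha$. No bound on the rank of the barycenter is imposed.
2. We give closed-form detection thresholds, with and without whitening, for every rank and general links. Under (1.1) with a flat spectrum, they grow like $2r$ and $r^2$, respectively.
3. We compute the BW error of the unwhitened barycenter across its transition at large rank, and to leading order at large $\alpha$ for every $r\geq3$.
4. We show that, with the best preprocessing of single-index observations, the whitened barycenter attains the message passing threshold for orthogonal designs.

**Related Work.** Cai and Zhang (2015), Chen et al. (2015), MLR and McRae (2025) give recovery guarantees for (1.1) with unspecified constants. For $r=1$, the whitened problem is a form of PhaseCut (Waldspurger et al., 2015). The statistical papers cited above give rates and central limit theorems under regularity conditions. We know of no earlier exact high-dimensional limit for a plug-in barycenter.

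Sharp weak recovery thresholds are known for spectral methods and message passing (Mondelli and Montanari, 2019; Lu and Li, 2020; Maillard et al., 2020; Kovačević et al., 2025). For the semidefinite relaxation of synchronization, Montanari and Sen (2016) located the threshold, and Javanmard et al. (2016) predicted the error. The scale $dr^2$ also appears for projected least squares in tomography (Guţă et al., 2020). The recent sharp results on ellipsoid fitting (Misiakiewicz and Wen, 2026; Koehler and Sohn, 2026) use the same measurements but concern $n\asymp d^2$.

The closest precedent for our limit formula is due to Montanari and Zhou (2022). They show that one-dimensional projections of a Gaussian sample stay within Wasserstein distance $\alpha^{-1/2}$ of a Gaussian, and determine the radius up to a constant for higher-dimensional projections. Our formula is exact, and the dimension of the projection is unrestricted. The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) does not give it, because our objective is not convex in a factor of $\Sigma$. Our proof borrows the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), in the general form of Yang (2020). The idea of applying Gaussian comparison after conditioning on an iteration is from Celentano (2024).

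**Notation.** We write $\mathbb S_+^d$ for the PSD cone, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The BW distance is given by
$$d_{\rm BW}^2(\Sigma,S)=\operatorname{Tr}\Sigma+\operatorname{Tr}S-2\operatorname{Tr}(S^{1/2}\Sigma S^{1/2})^{1/2}.$$
Throughout, $\kappa=\alpha^{-1/2}$, and w.h.p. means with probability tending to one.

**Outline.** Section 2 defines the two barycenter problems and their limit. Section 3 states the theorems, Section 4 works out examples, and Section 5 lists limitations. The proofs are in the appendices.

## 2 The Displaced Design Approach

Section 2.1 puts both barycenters in a common form. Section 2.2 introduces the variational problem that describes them in high dimension.

### 2.1 Two Barycenter Problems

We allow general amplitudes $b_i\ge0$ in place of $\sqrt{y_i}$. After a rotation, the signal subspace is spanned by the first $r$ coordinates. Let $P$ be the projection onto it, and write $x_i=(g_i,z_i)$ with $g_i\in\mathbb R^r$. The pairs $(g_i,b_i)$ are i.i.d. copies of a pair $(g,b)$ and are independent of the $z_i$. We assume
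$$g\sim N(0,I_r),\qquad 0<\mathbb E\,b^2(1+\|g\|^2)<\infty .$$
The upper left $r\times r$ block $M_\Sigma$ of a matrix $\Sigma$ is its *signal block*.

For $\theta\in\{0,1\}$ and $\Sigma\in\mathbb S_+^d$, set
$$F_{\theta,n}(\Sigma)=(1-\theta)\operatorname{Tr}\Sigma+\frac1n\sum_{i=1}^n\Big(\theta\,x_i^\top\Sigma x_i-2b_i\sqrt{x_i^\top\Sigma x_i}\Big).\tag{2.1}$$
Since $d_{\rm BW}^2(\Sigma,vv^\top)=\operatorname{Tr}\Sigma+\|v\|^2-2\sqrt{v^\top\Sigma v}$, the minimizers of $F_{0,n}$ are the barycenters of the matrices $b_i^2x_ix_i^\top$. We call them *raw barycenters*.

The minimizers of $F_{1,n}$ are the *whitened barycenters* of MLR. They have the form $C_n^{-1/2}\Sigma'C_n^{-1/2}$, where $\Sigma'$ is a barycenter of the matrices $b_i^2C_n^{-1/2}x_ix_i^\top C_n^{-1/2}$.

### 2.2 The Limiting Problem

A *displaced design* is a random vector $\tilde x=(g,\zeta+\kappa\eta)\in\mathbb R^{r+p}$, for any $p\geq1$, such that
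$$\zeta\sim N(0,I_p)\text{ is independent of }(g,b),\qquad \mathbb E\,\eta\eta^\top\preceq I_p .$$
The displacement $\eta$ may depend on $(g,b,\zeta)$ and on further randomness. For $M\in\mathbb S_+^r$, define
$$\Phi_\theta(M)=\inf\Big\{(1-\theta)\operatorname{Tr}\Sigma+\mathbb E\Big[\theta\,\tilde x^\top\Sigma\tilde x-2b\sqrt{\tilde x^\top\Sigma\tilde x}\Big]\Big\}.\tag{2.2}$$
The infimum runs over all displaced designs and all $\Sigma\in\mathbb S_+^{r+p}$ with $M_\Sigma=M$.

Whether $M=0$ minimizes $\Phi_\theta$ depends only on a few moments. Let
$$m=\mathbb Eb,\quad s^2=\mathbb Eb^2,\quad \sigma^2=s^2-m^2,\quad H=\mathbb E\,b(gg^\top-I),\quad\lambda=\max\{0,\lambda_{\max}(H)\},$$
and, reading a quotient with zero denominator as $+\infty$,
$$\alpha_0=\frac{s^2}{\lambda^2},\qquad \alpha_1=1+\frac{\sigma^2}{\lambda^2},\qquad\alpha_{\rm fit}=\frac{s^2}{\sigma^2}.\tag{2.3}$$

**Proposition 1.** *Suppose that $\theta=0$, or that $\theta=1$ and $\alpha>\alpha_{\rm fit}$. Then $0$ minimizes $\Phi_\theta$ if and only if $\alpha\le\alpha_\theta$, and it is the only minimizer when $\alpha<\alpha_\theta$. If $1<\alpha\le\alpha_{\rm fit}$, then $0$ minimizes $\Phi_1$.*

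## 3 Theoretical Results

**Assumption 1.** The $x_i$ are i.i.d. $N(0,I_d)$ and the amplitudes are as in Section 2.1. The law of $(g,b)$ is fixed, $d\to\infty$, and $n/d\to\alpha\in(0,\infty)$. When $\theta=1$, we require $\alpha>1$.

**Theorem 2.** *Under Assumption 1, $\Phi_\theta$ is continuous and coercive, and*
$$\min\{F_{\theta,n}(\Sigma):\Sigma\in\mathbb S^d_+,\ M_\Sigma=M\}\longrightarrow\Phi_\theta(M)$$
*in probability, uniformly on compact subsets of $\mathbb S^r_+$. Moreover, $\min F_{\theta,n}\to\min\Phi_\theta$ in probability. For each $\varepsilon>0$ there is $c>0$ such that, w.h.p., every $\Sigma$ with $F_{\theta,n}(\Sigma)\le\min F_{\theta,n}+c$ has its signal block within $\varepsilon$ of a minimizer of $\Phi_\theta$.*

Say that a barycenter problem *detects* the signal if, for some $c>0$, w.h.p. every $\Sigma$ with $F_{\theta,n}(\Sigma)\le\min F_{\theta,n}+c$ satisfies $\operatorname{Tr}M_\Sigma\ge c$. Such matrices have bounded trace, so a fixed fraction of their mass lies in the signal subspace. Say that the problem is *blind* if the supremum of $\operatorname{Tr}M_\Sigma$ over its barycenters tends to zero in probability.

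By Theorem 2, detection is equivalent to $\Phi_\theta(0)>\min\Phi_\theta$, and blindness holds when $0$ is the only minimizer. Proposition 1 therefore gives the following.

**Theorem 3.** *Under Assumption 1:*

1. *The raw problem detects the signal if and only if $\alpha>\alpha_0$. It is blind for $\alpha<\alpha_0$.*
2. *The whitened problem detects the signal if and only if $\alpha>\max\{\alpha_1,\alpha_{\rm fit}\}$. It is blind for $\alpha_{\rm fit}<\alpha<\alpha_1$.*

Thus whitening replaces the second moment of $b$ by its variance, at the price of $d$ samples. It also creates a second obstruction. For $\alpha\le\alpha_{\rm fit}$, a matrix orthogonal to the signal fits the amplitudes with vanishing mean squared error.

**Remark 4.** Detection is stable under adversarial noise. Changing the amplitudes by $\varepsilon$ in root mean square changes (2.1) by $O(\varepsilon\sqrt{\operatorname{Tr}\Sigma})$. For small fixed $\varepsilon$, every barycenter of the corrupted data is then within $c$ of optimal for the clean data, so it has $\operatorname{Tr}M_\Sigma\geq c$.

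Our last theorem solves the limiting problem for model (1.1) in two regimes.

**Theorem 5.** *Under Assumption 1, let $b_i=\sqrt{y_i}$ and $S=P/r$, and fix $\varepsilon>0$.*

1. *Fix $\beta>0$ and let $\alpha=r^2/\beta^2$. For all large enough $r$, w.h.p. every raw barycenter $\Sigma_n$ satisfies*
$$\Big|d_{\rm BW}^2(\Sigma_n,S)-\Big(2-2(1-\beta)_+^{3/2}(1+\beta)^{1/2}\Big)\Big|\le\varepsilon .$$
2. *Fix $r\ge3$. For all large enough $\alpha$, w.h.p. every raw barycenter satisfies*
$$\big|\sqrt\alpha\;d_{\rm BW}^2(\Sigma_n,S)-2(r-2)\big|\le\varepsilon .$$

**Remark 6.** In the second regime the squared error is about $2(r-2)\sqrt{d/n}$, whereas the whitened barycenter equals $S$ by the main theorem of MLR. The condition $r\ge3$ is the integrability of $1/y$, which also restricts their smoothness estimate.

The proof of Theorem 2 has four steps.

- We embed each displaced design in an operator model of the Gaussian sensing matrix.
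- Computations with finitely many matrix-vector products have the same outcome in all models and, asymptotically, in the sample. Optimizing over them gives a common upper bound.
- Convexity in $\Sigma$ provides a dual certificate for this restricted problem, in the form of an eigenvalue bound.
- We show that the eigenvalue bound extends to all vectors, both in every model and in the sample. This gives the matching lower bound.

## 4 Examples

### 4.1 Exact Measurements

Let $b=\sqrt y$ and $S=P/r$. Then $s=1$ and $m=m_r:=\mathbb E\chi_r/\sqrt r$, with $m_r^2=1-\frac1{2r}+O(r^{-2})$. Gaussian integration by parts and homogeneity give $\operatorname{Tr}H=m$, so $\lambda=m_r/r$ by symmetry.

In the whitened problem $S$ is always a minimizer, so that problem is never blind and its threshold is $\alpha_{\rm fit}$. The detection thresholds for $n/d$ are as follows.

| | formula | $r=1$ | $r=2$ | $r=3$ | $r=10$ | $r\to\infty$ |
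|---|---|---|---|---|---|---|
| raw | $r^2/m_r^2$ | $\pi/2$ | $16/\pi$ | $27\pi/8$ | $105.1$ | $\sim r^2$ |
| whitened | $1/(1-m_r^2)$ | $2.75$ | $4.66$ | $6.61$ | $20.5$ | $\sim2r$ |

For phase retrieval, the raw barycenter detects the signal first.

### 4.2 Covariance Recovery

MLR also propose their method for random-coefficient regression. Let $b=|\langle x,w\rangle|$ with an independent $w\sim N(0,P/r)$. Now $s=1$, $m^2=2m_r^2/\pi$ and $\lambda=m/r$. As $r\to\infty$, the raw and whitened thresholds are asymptotic to $\frac\pi2r^2$ and $(\frac\pi2-1)r^2$. Here whitening saves only a constant factor.

### 4.3 Optimal Amplitudes

Let $y$ be any observation that depends on $x$ only through $g$, and suppose we may choose $b=b(y)$. For a unit vector $v\in\mathbb R^r$, put $q_v=\mathbb E[\langle v,g\rangle^2\mid y]$. Let $1/\alpha_*=\max_v\operatorname{Var}q_v$, assumed positive.

Since $v^\top Hv=\operatorname{Cov}(b,q_v)$, Cauchy-Schwarz gives $\alpha_1\ge1+\alpha_*$. For $b=q_v$ with the maximizing $v$, we have $m=1$ and $\lambda=\sigma^2=1/\alpha_*$, so $\alpha_1=\alpha_{\rm fit}=1+\alpha_*$. The best whitened threshold is therefore exactly $1+\alpha_*$.

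A whitened Gaussian design is a uniformly random column-orthogonal design. For $r=1$, the value $1+\alpha_*$ is the message passing threshold for such designs (Maillard et al., 2020, Eq. (11)). A convex estimator thus attains it, with the stability of Remark 4.

## 5 Limitations

Our proofs use Gaussian sensing vectors and take $d\to\infty$ before $r$ or $\alpha$ grows. We do not prove that $\Phi_\theta$ has a unique minimizer above the threshold, so in general Theorem 2 locates the signal block within a set. For $\alpha\le\alpha_{\rm fit}$, we produce asymptotically optimal matrices orthogonal to the signal and do not claim that they are exact barycenters. Finally, Theorem 3 concerns detection. It does not give the constant for exact recovery after whitening.

## 6 Conclusion

The plug-in barycenter of rank-one measurements needs about $dr^2$ samples to detect a flat rank $r$ matrix, and for $r\ge3$ it converges slowly afterwards. Whitening is therefore what gives the method of MLR its $O(dr)$ sample complexity. Both detection thresholds follow from one variational formula. Natural next steps are to extend it to measurements of higher rank and to non-Gaussian designs.

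## A Operator Models of the Sensing Matrix

Give $\mathbb R^n$ the inner product $\langle f,h\rangle_n=\frac1n\sum_i f_ih_i$. Let $X_n:\mathbb R^d\to\mathbb R^n$ be the matrix with rows $x_i^\top$, so that $X_n^*=X_n^\top/n$.

### A.1 Models

A *model* consists of:

- a probability space carrying $(g,b)$;
- a Hilbert space $\mathcal U$ with an orthonormal sequence of *seeds* $e_1,e_2,\dots$;
- a linear isometry $\xi:\mathcal U\to L^2$ onto a space of centered jointly Gaussian variables, such that $\xi(e_j)=g_j$ for $j\le r$ and $\{\xi(u):u\perp e_1,\dots,e_r\}$ is independent of $(g,b)$;
- a linear isometry $J:L^2\to\mathcal U$ whose range is orthogonal to all seeds.

The analogue of $X_n$ is $X=\xi+\kappa J^*$. For a finite sum $\Sigma=\sum_j u_j\otimes u_j$, put $a_\Sigma=\sum_j(Xu_j)^2$, $M_\Sigma=(\langle e_i,\Sigma e_j\rangle)_{i,j\le r}$, and
$$F(\Sigma)=(1-\theta)\operatorname{Tr}\Sigma+\mathbb E\big[\theta a_\Sigma-2b\sqrt{a_\Sigma}\big].$$

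**Lemma 7.** *$\Phi_\theta(M)$ is the infimum of $F(\Sigma)$ over all models and all $\Sigma$ with $M_\Sigma=M$.*

*Proof.* Given a model and $\Sigma$, complete $e_1,\dots,e_r$ by vectors $v_1,\dots,v_p$ to an orthonormal family whose span contains the range of $\Sigma$. Then $\zeta_j=\xi(v_j)$ and $\eta_j=J^*v_j$ form a displaced design with the same objective value.

Conversely, take a displaced design. Work on the probability space generated by $(g,b,\zeta,\eta)$ and two further independent standard Gaussian sequences. Let $\mathcal U=\mathbb R^r\oplus\mathbb R^p\oplus\ell^2\oplus\ell^2$, and let $\xi$ send the coordinate vectors to $g$, $\zeta$ and the two sequences. The seeds are the coordinate vectors of the first and last summands.

The map $Tf=\mathbb E[\eta f]$ is a contraction from $L^2$ to $\mathbb R^p$. For any isometry $V:L^2\to\ell^2$, the map $Jf=(0,Tf,V(I-T^*T)^{1/2}f,0)$ is an isometry. With this choice, $Xu=\langle\tilde x,u\rangle$ on $\mathbb R^r\oplus\mathbb R^p$. ∎

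### A.2 Programs

A *program* is a finite list of *row variables*, in $L^2$, and *column variables*, in $\mathcal U$. It starts from $b$, the seeds $e_1,\dots,e_r$, and $Xe_1,\dots,Xe_r$. Each further step appends one of the following:

- a seed, or a linear combination of earlier column variables;
- a continuous function, with at most linear growth, of earlier row variables;
- $Xu$ or $X^*f$, for an earlier variable $u$ or $f$.

A program can be run in any model. In the sample, the seeds are the coordinate vectors. The next lemma is the usual state evolution argument.

**Lemma 8.** *To each program one can attach orthonormal column variables $u_1,\dots,u_k$, starting with $e_1,\dots,e_r$, and orthonormal row variables $f_1,\dots,f_l$. We call them queries, and count them and their answers $Xu_j$, $X^*f_j$ as part of the program. The following hold.*

1. *In every model, the row variables are functions of $b,\xi(u_1),\dots,\xi(u_k)$. The column variables lie in the span of the seeds used and of $Jf_1,\dots,Jf_l$.*
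2. *The variables have realizations in $\mathbb R^n$ and $\mathbb R^d$. These obey the multiplication steps up to $o_P(1)$ in norm, and all other steps exactly. The joint empirical law of the row realizations converges in $W_2$, in probability, to their joint law in any model. Inner products among column realizations and seeds converge likewise.*
3. *Let $P_u,P_f$ project onto the spans of the realized queries. On an enlarged probability space, $P_f^\perp X_nP_u^\perp=P_f^\perp\tilde XP_u^\perp$ for a standard Gaussian matrix $\tilde X$ independent of all realizations.*

*Appending steps does not alter earlier realizations.*

*Proof.* We argue by induction. The initial case is the law of large numbers, and only multiplication steps need an argument.

Expand the vector to be multiplied in the existing queries, using its coefficients in the model. By induction these do not depend on the model. If the remainder is zero in the model, its realization is $o_P(1)$. We then discard it, using $\|X_n\|=O_P(1)$. Otherwise its normalization is a new query. In both cases we realize the product as the corresponding combination of exact answers.

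Each query is determined by $b$ and the previous answers, and reveals linear functionals of $X_n$. Gaussian conditioning therefore gives item 3.

By item 1, each existing row variable $f$ and column variable $u$ satisfy
$$\xi^*f\in\operatorname{span}(u_j),\qquad J^*u\in\operatorname{span}(f_j).\tag{A.1}$$
For a new column query $u$, (A.1) and item 3 give, respectively,
$$Xu=\sum_j\langle X^*f_j,u\rangle f_j+\xi(u),\qquad X_nu=\sum_j\langle X_n^*f_j,u\rangle f_j+\tilde Xu+o_P(1).$$
Here $\xi(u)$ is a standard Gaussian independent of the past. Given the past, $\tilde Xu$ has i.i.d. centered Gaussian entries with variance $1+o_P(1)$.

For a new row query $f$, we get
$$X^*f=\sum_j\langle Xu_j,f\rangle u_j+\kappa Jf,\qquad X_n^*f=\sum_j\langle X_nu_j,f\rangle_n u_j+\tilde X^*f+o_P(1).$$
The vector $\kappa Jf$ has norm $\kappa$ and is orthogonal to all seeds and earlier column variables. The same holds asymptotically for $\tilde X^*f$, whose conditional law is $N(0,\|f\|_n^2I_d/n)$. In both cases items 1 and 2 persist. ∎

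In particular, the laws and inner products produced by a program do not depend on the model. By (A.1), $\xi(u)=Xu-\kappa J^*u$ is a row variable whenever $u$ is a column variable. Likewise, $Jf=(X^*f-\xi^*f)/\kappa$ is a column variable whenever $f$ is a row variable.

## B Supplementary Proofs

### B.1 Transfer of Eigenvalue Bounds

Fix one model. Let $\mathcal U_0$ be the linear space of column variables of all programs, and let $\mathcal F$ be the $\sigma$-field generated by all row variables. Bounded row variables are dense in $L^2(\mathcal F)$.

Let $\Lambda$ be a symmetric $r\times r$ matrix, acting on the span of $e_1,\dots,e_r$ and extended by zero. For bounded $\mathcal F$-measurable $\tau$, define
$$K_\tau=X^*\tau X+\Lambda,\qquad\gamma(\tau)=\inf\{\langle u,K_\tau u\rangle:u\in\mathcal U_0,\ \|u\|=1\}.$$

**Lemma 9.** *Let $\tau_-,\tau_+$ be the essential bounds of $\tau$, and let $\varepsilon>0$. There is a row variable $\tau'$, whose last step is clipping to $[\tau_-,\tau_+]$, such that $\|\tau'-\tau\|_{L^2}\le\varepsilon$ and*
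$$K_{\tau'}\succeq(\gamma(\tau)-3\varepsilon)I$$
*on the whole space $\mathcal U$ of every model. W.h.p. the same bound holds on $\mathbb R^d$ for the realization $X_n^*\operatorname{diag}(\tau')X_n+\Lambda$.*

*Proof.* Write $\gamma=\gamma(\tau)$. We twice use the following fact:
$$v_k\to0\text{ weakly in }\mathcal U\quad\Longrightarrow\quad\xi(v_k)^2-\|v_k\|^2\to0\text{ weakly in }L^2.\tag{B.1}$$
Indeed, these variables are bounded in $L^2$ and lie in the closed span of the variables $\xi(u)^2-\|u\|^2$. Their inner products with the latter are $2\langle u,v_k\rangle^2\to0$.

*Step 1: a family of test vectors.* We claim that
$$\gamma\le\mathbb E\,\tau(1+\kappa f)^2\qquad\text{for all }f\in L^2(\mathcal F)\text{ with }\mathbb Ef^2\le1.\tag{B.2}$$
By density, we may take $f$ to be a bounded row variable. Choose distinct seeds $e_0',e_1',\dots$ that its program does not use, and define the column variables
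$$v_0=e_0',\qquad v_{j+1}=J\big(f\xi(v_j)\big)+\sqrt{1-\mathbb Ef^2}\;e'_{j+1}.$$
Suppose $v_j$ is orthogonal to the seeds and to the vectors $Jf_i$ of that program. By Lemma 8, $\xi(v_j)$ is then independent of its row variables. Hence $\langle v_{j+1},Jf_i\rangle=\mathbb E[f\xi(v_j)f_i]=0$, and the orthogonality holds for all $j$. It follows that
$$\langle v_{i+1},v_{j+1}\rangle=\mathbb Ef^2\,\langle v_i,v_j\rangle+(1-\mathbb Ef^2)\mathbf 1_{i=j},\qquad \langle v_0,v_{j+1}\rangle=0,$$
so the $v_j$ are orthonormal.

The unit vectors $\bar v_k=k^{-1/2}\sum_{j=1}^kv_j$ tend weakly to zero and satisfy $\Lambda\bar v_k=0$. Also $X\bar v_k=(1+\kappa f)\xi(\bar v_k)+O(k^{-1/2})$ in $L^2$. Now (B.1) gives (B.2).

*Step 2: a multiplier.* By (B.2), $\mathbb E\tau q\ge\gamma$ for every nonnegative $q\in L^1(\mathcal F)$ with $\mathbb E(\sqrt q-1)^2\le\kappa^2$. This constraint is convex and holds strictly at $q=1$. So there is a Lagrange multiplier $\mu_0\ge0$ with
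$$\mathbb E\big[\tau q+\mu_0\kappa^{-2}(\sqrt q-1)^2\big]-\mu_0\ge\gamma\qquad\text{for all nonnegative }q\in L^1(\mathcal F).$$
Taking $q$ large on a set shows that $\mu_0+\kappa^2\tau_-\ge0$.

Put $\mu=\mu_0+\varepsilon$ and $\psi(t)=t\mu/(\mu+\kappa^2t)$, which is Lipschitz on $[\tau_-,\tau_+]$. The choice $\sqrt q=\mu/(\mu+\kappa^2\tau)$ gives $\mathbb E\psi(\tau)-\mu\ge\gamma-\varepsilon$. Minimizing a quadratic in $y$ also gives
$$t(z+\kappa y)^2\ge\psi(t)z^2-\mu y^2\qquad(t\in[\tau_-,\tau_+],\ y,z\in\mathbb R).\tag{B.3}$$

*Step 3: approximation by a program.* Let $\tau_k\to\tau$ in $L^2$ be row variables clipped to $[\tau_-,\tau_+]$. Take unit vectors $u_k\in\mathcal U_0$ attaining $\gamma(\tau_k)$ up to $o(1)$. Along a subsequence, $u_k$ converges weakly to some $u$ in the closure of $\mathcal U_0$. Put $v_k=u_k-u$.

Since $K_{\tau_k}u\to K_\tau u$ and $\Lambda v_k\to0$ in norm, (B.3) and (B.1) give
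$$\begin{aligned}\gamma(\tau_k)&=\langle u,K_\tau u\rangle+\mathbb E\,\tau_k(Xv_k)^2+o(1)\\&\ge\gamma\|u\|^2+(\mathbb E\psi(\tau)-\mu)\|v_k\|^2-o(1).\end{aligned}$$
Also $\|u\|^2+\|v_k\|^2\to1$. We can therefore choose $\tau'=\tau_k$, within $\varepsilon$ of $\tau$, such that
$$\gamma(\tau')\ge\gamma-2\varepsilon,\qquad\mathbb E\psi(\tau')-\mu\ge\gamma-2\varepsilon.\tag{B.4}$$
By Lemma 8, these inequalities hold in every model.

*Step 4: vectors orthogonal to the program.* Write $K=K_{\tau'}$. Let $E_0$ be the span of the vectors $u_j$ and $X^*f_j$ from the program for $\tau'$. In any model, if $v\perp E_0$ is a unit vector, then $\Lambda v=0$ and $\xi(v)$ is independent of $\tau'$. By (B.3) and (B.4),
$$\langle v,Kv\rangle\ge\gamma-2\varepsilon.\tag{B.5}$$

In the sample, let $v$ be a unit vector orthogonal to the realization of a basis of $E_0$. Then $\Lambda v$, $P_uv$ and $P_fX_nv$ are $o_P(1)$, uniformly in $v$. Hence $X_nv=P_f^\perp\tilde Xv+o_P(1)$.

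We use Gordon's (1985) comparison inequality in the following form. For a compact set $\mathcal Y\subset\mathbb R^n$ and independent $z\sim N(0,I_n)$, $z'\sim N(0,I_d)$,
$$\mathbb P\big(\tilde Xv\in\mathcal Y\text{ for some unit }v\big)\le2\,\mathbb P\big(\operatorname{dist}(z,\mathcal Y)\le\|z'\|\big),$$
with unnormalized Euclidean norms on the right. This is the comparison for $\min_{v,y}\max_{\|q\|=1}q^\top(\tilde Xv-y)$, in which $q^\top\tilde Xv$ is replaced by $q^\top z+v^\top z'$.

Fix $c<\gamma-2\varepsilon$, condition on the realizations, and take
$$\mathcal Y=\{y:\|y\|_n\le2+\kappa,\ \langle P_f^\perp y,\tau'P_f^\perp y\rangle_n\le c\}.$$
Suppose $\|y-z\|\le\|z'\|$. Since $\|P_fz\|_n=o_P(1)$, we can write $P_f^\perp y=z+\kappa y'$ with $\|y'\|_n\le1+o_P(1)$. By (B.3), the quadratic form defining $\mathcal Y$ is then at least
$$\frac1n\sum_i\psi(\tau_i')z_i^2-\mu-o_P(1),$$
which exceeds $c$ w.h.p. The right side of Gordon's bound thus tends to zero. As $\|\tilde X\|\le2+\kappa$ w.h.p., (B.5) holds in the sample up to a uniform $o_P(1)$.

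*Step 5: all vectors.* Let $E_{j+1}=E_j+KE_j$. These are finite-dimensional spaces of column variables. Let $\Pi_j$ be their orthogonal projections.

Given a unit vector $v$ and $k\geq1$, some $j<k$ satisfies $\|(\Pi_{j+1}-\Pi_j)v\|^2\le1/k$. Split $v=\Pi_jv+\Pi_j^\perp v$. The first part is covered by (B.4) and the second by (B.5). Since $K\Pi_jv\in E_{j+1}$, the cross term is at most $2\|K\|/\sqrt k$ in absolute value. Therefore
$$\langle v,Kv\rangle\ge\gamma-2\varepsilon-2\|K\|/\sqrt k.$$
This proves the claim in every model.

For the sample, fix a large $k$ and realize an orthonormal basis adapted to $E_0\subset\dots\subset E_k$. By Lemma 8 and Step 4, each of the three estimates holds up to $o_P(1)$, uniformly in $v$. ∎

### B.2 Proof of Theorem 2

*Reduction to a fixed block.* In every model, $(1-\kappa)\|u\|\le\|Xu\|\le(1+\kappa)\|u\|$. The standard singular value bounds give the same for $X_n$, up to $o_P(1)\|u\|$. The following two facts therefore hold with common constants in all models and, w.h.p., in the sample.

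First, $c\operatorname{Tr}\Sigma-C\le F(\Sigma)\le C\operatorname{Tr}\Sigma$. This gives coercivity. For $M$ in a compact set, it also lets us restrict minimization with block $M$ to $\operatorname{Tr}\Sigma\le R$, for a fixed $R$.

Second, $U\mapsto F(UU^*)$ is Lipschitz on bounded sets in Frobenius norm. After adding zero columns if needed, the signal rows of $U$ are $M_\Sigma^{1/2}O$ with $OO^\top=I_r$. Replacing them by $M^{1/2}O$ turns a matrix $\Sigma$ of bounded trace into a matrix $\Sigma'$ with
$$M_{\Sigma'}=M,\qquad F(\Sigma')\le F(\Sigma)+C\|M_\Sigma-M\|_F^{1/2}.\tag{B.6}$$
The constrained values are thus equicontinuous on compact sets. It suffices to prove convergence for one $M$. The remaining assertions then follow from uniform convergence and coercivity.

*Upper bounds.* In a fixed model, let $\mathcal S_0$ be the convex cone of finite sums $\sum_j u_j\otimes u_j$ with $u_j\in\mathcal U_0$. It is preserved by the operation in (B.6). Put
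$$v_0=\inf\{F(\Sigma):\Sigma\in\mathcal S_0,\ M_\Sigma=M\}.$$
Lemma 7 gives $\Phi_\theta(M)\le v_0$. Realizing a near-minimizer by Lemma 8, and correcting its block by (B.6), shows that the sample value is at most $v_0+o_P(1)$.

*Lower bounds.* For $L>1$ and $a,b\ge0$,
$$0\le\min_{1/L\le t\le L}\big(ta+b^2/t\big)-2b\sqrt a\le(a+b^2)/L.\tag{B.7}$$
For $\mathcal F$-measurable $t$ with values in $[1/L,L]$ and symmetric $\Lambda$ with $\|\Lambda\|_F\le L$, define
$$\mathcal L(\Sigma;t,\Lambda)=(1-\theta)\operatorname{Tr}\Sigma+\mathbb E\big[(\theta-t)a_\Sigma-b^2/t\big]+\langle\Lambda,M_\Sigma-M\rangle .$$
If $\Sigma\in\mathcal S_0$ and $\operatorname{Tr}\Sigma\le R$, then (B.7) and (B.6) give
$$\max_{t,\Lambda}\mathcal L\ge F(\Sigma)+L\|M_\Sigma-M\|_F-C/L\ge v_0-C'/L.$$
The pairs $(t,\Lambda)$ form a convex set that is compact for the weak $L^2$ topology. The function $\mathcal L$ is affine in $\Sigma$. It is concave and norm continuous in $(t,\Lambda)$ on this set, hence weakly upper semicontinuous. The minimax theorem (Fan, 1953) therefore gives one pair for which the infimum over $\Sigma$ is at least $v_0-C'/L$. Explicitly,
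$$R\min\{0,1-\theta+\gamma(\theta-t)\}-\mathbb E[b^2/t]-\langle\Lambda,M\rangle\ge v_0-C'/L.$$

Apply Lemma 9 to $\tau=\theta-t$, and put $t'=\theta-\tau'\in[1/L,L]$. In any model, every $\Sigma$ with $M_\Sigma=M$ and $\operatorname{Tr}\Sigma\le R$ satisfies
$$F(\Sigma)\ge\mathcal L(\Sigma;t',\Lambda)\ge v_0-C'/L-3R\varepsilon-\mathbb E\,b^2|1/t'-1/t|.$$
By Lemmas 8 and 9, the same bound holds in the sample up to $o_P(1)$. Let $\varepsilon\to0$, using dominated convergence, and then let $L\to\infty$. Both $\Phi_\theta(M)$ and the limit of the sample values equal $v_0$. ∎

### B.3 Proof of Proposition 1

From now on, $F$ denotes the objective in (2.2). Write $\Sigma=UU^\top$, where $U$ has top block $A$ with $r$ rows and bottom block $B$. Set
$$h=A^\top g+B^\top\zeta,\qquad\omega=B^\top\eta,\qquad Y=h+\kappa\omega.\tag{B.8}$$
Then $\tilde x^\top\Sigma\tilde x=\|Y\|^2$ and $\mathbb E\|\omega\|^2\le\|B\|_F^2$.

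For $\rho>0$ and a function $f$ of $b$ with $\mathbb Ef^2\le1$, the *diffuse configuration* is $A=0$, $B=\rho I_p/\sqrt p$, $\eta=f\zeta$. It satisfies $\omega=fh$, and $\|Y\|\to\rho|1+\kappa f|$ in $L^2$ as $p\to\infty$.

*The case $\theta=1$, $\alpha\le\alpha_{\rm fit}$.* Here $F=\mathbb E(\|Y\|-b)^2-s^2\geq-s^2$. Take $\rho=s^2/m$ and $f=(b/\rho-1)/\kappa$. Then $\mathbb Ef^2=\alpha\sigma^2/s^2\le1$, so the diffuse configuration gives $\Phi_1(0)=-s^2$.

*An identity for the other cases.* Define
$$\begin{array}{llll}\theta=0:& f=b/s,&\rho=m+\kappa s,&\delta=s,\\[2pt] \theta=1:& f=c(b-m)/\sigma-\kappa,&\rho=m+\kappa\sigma/c,&\delta=c\sigma-\kappa m,\end{array}$$
where $c=\sqrt{1-\kappa^2}$. In the second line, $\delta>0$ is equivalent to $\alpha>\alpha_{\rm fit}$.

Let $w=1+\kappa f$, which equals $1+\kappa b/s$ or $c(\delta+\kappa b)/\sigma$. In both cases $w>0$, the variables $1/w$ and $b/w$ are bounded, and
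$$\mathbb Ef^2=1,\qquad b=\theta\rho w+\delta f,\qquad(1-\theta)\rho=\delta(\mathbb Ef+\kappa).$$
Expanding squares gives
$$\theta\|Y\|^2-2b\|Y\|=-\rho bw-\frac{\delta f}{\rho w}\|Y\|^2+\frac b{\rho w}(\|Y\|-\rho w)^2,$$
$$\frac fw\|Y\|^2=f\|h\|^2+\kappa\|\omega\|^2-\frac\kappa w\|\omega-fh\|^2 .$$
With $H_f=\mathbb Ef(gg^\top-I)$, we also have $\mathbb Ef\|h\|^2=\mathbb Ef\cdot\operatorname{Tr}\Sigma+\langle H_f,M\rangle$. Combining these,
$$\begin{aligned}F={}&-\rho\,\mathbb E[bw]+\frac\delta\rho\langle\kappa I-H_f,M\rangle\\&+\frac{\kappa\delta}\rho\Big(\|B\|_F^2-\mathbb E\|\omega\|^2+\mathbb E\frac{\|\omega-fh\|^2}w\Big)+\mathbb E\frac b{\rho w}(\|Y\|-\rho w)^2.\end{aligned}\tag{B.9}$$
The second line is nonnegative, and it tends to zero for the diffuse configuration. Hence $\Phi_\theta(0)=-\rho\,\mathbb E[bw]$ and
$$\Phi_\theta(M)\ge\Phi_\theta(0)+\frac\delta\rho\langle\kappa I-H_f,M\rangle .$$
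Now $H_f$ is $H/s$ or $cH/\sigma$, so $\lambda_{\max}(H_f)-\kappa$ has the sign of $\alpha-\alpha_\theta$. This proves the claims for $\alpha\le\alpha_\theta$.

*The case $\alpha>\alpha_\theta$.* Let $v$ be a top unit eigenvector of $H_f$. Add one coordinate to the diffuse configuration, with a fresh Gaussian $\zeta_0$ and
$$h_0=\sqrt\varepsilon\,(\langle v,g\rangle+N\zeta_0),\qquad\eta_0=fh_0/\|fh_0\|_{L^2}.$$
Since $\eta_0$ is uncorrelated with $f\zeta$, this is a displaced design. It has $M=\varepsilon vv^\top$ and $\mathbb E\|\omega\|^2=\|B\|_F^2$. With $q=\mathbb Ef^2\langle v,g\rangle^2<\infty$,
$$\mathbb E\|\omega-fh\|^2=\varepsilon\big(\sqrt{N^2+q}-N\big)^2=O(\varepsilon/N^2).$$
The new coordinate of $Y$ is $\sqrt\varepsilon\,Y_0$, where $Y_0\in L^2$ does not depend on $\varepsilon$. As $p\to\infty$, the last term of (B.9) is at most
$$C\,\mathbb E\Big(\sqrt{\varepsilon Y_0^2+\rho^2w^2}-\rho w\Big)^2,$$
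which is $o(\varepsilon)$ by dominated convergence. Thus
$$\Phi_\theta(\varepsilon vv^\top)\le\Phi_\theta(0)+\varepsilon\,\frac\delta\rho\big(\kappa-\lambda_{\max}(H_f)+O(N^{-2})\big)+o(\varepsilon).$$
Taking $N$ large and then $\varepsilon$ small shows that $0$ is not a minimizer. ∎

### B.4 Proof of Theorem 5

The distance $d_{\rm BW}^2(\Sigma,S)=\operatorname{Tr}\Sigma+1-2\operatorname{Tr}(M_\Sigma/r)^{1/2}$ depends only on the trace and the signal block. Optimizing over scalar multiples of $\Sigma$ shows that raw barycenters have trace $-\min F_{0,n}$. In the same way, the trace tends to $-\min\Phi_0$ along any minimizing sequence of the limiting problem.

By Theorem 2, it therefore suffices to prove the estimates for all configurations in (2.2) with $F\le\min\Phi_0+\kappa^3$. We regard $S$ and $P$ as matrices on $\mathbb R^{r+p}$. In the notation (B.8),
$$G:=F+1=\mathbb E(\|Y\|-b)^2-2\kappa\,\mathbb E\langle h,\omega\rangle-\kappa^2\,\mathbb E\|\omega\|^2.\tag{B.10}$$
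Since $\Sigma=S$ gives $G=0$, these configurations have $G\le\kappa^3$. Their traces are bounded by an absolute constant when $\kappa\le1$.

Put $x=(g,\zeta)$ and $D=\|h\|^2-y=x^\top(\Sigma-S)x$. Then
$$\mathbb ED^2=(\operatorname{Tr}\Sigma-1)^2+2\|\Sigma-S\|_F^2.$$
As $D$ is a Gaussian polynomial of degree two, its $L^q$ norms for $1\le q<\infty$ are equivalent, with dimension-free constants.

**Part 1.** Let $\kappa=\beta/r$ and $r\to\infty$. By (B.10), $\mathbb E(\|Y\|-b)^2=O(1/r)$. Since $\mathbb E\|Y-h\|^2=O(r^{-2})$,
$$\mathbb E(\|Y\|-b)^2=\mathbb E(\|h\|-b)^2+O(r^{-3/2}).$$
In particular, $\|h\|$ and $b$ tend to $1$ in probability. The variables $(\|h\|+b)^{-2}\le b^{-2}$ are bounded in $L^4$ for large $r$, so they tend to $1/4$ in $L^2$. Hence $\mathbb E(\|h\|-b)^2=(\frac14+o(1))\mathbb ED^2$. This gives $\operatorname{Tr}\Sigma\to1$ and
$$rG=\frac r4(\operatorname{Tr}\Sigma-1)^2+\frac r2\|\Sigma-S\|_F^2-2\beta\,\mathbb E\langle h,\omega\rangle+o(1).\tag{B.11}$$

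*Upper bound.* Let $\ell=(1-\beta)_+^2$ and $\beta'=\min\{\beta,1\}$. Split $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^r\times\mathbb R^{r^2}$, and put $\tilde g=\sqrt{1-\beta'^2}\,g+\beta'\zeta_1$. Take
$$h=\big(\sqrt{\ell/r}\;\tilde g,\ \sqrt{1-\ell}\;\zeta_2/r\big),\qquad\eta=(\tilde g,\zeta_2).$$
This configuration has unit trace, and
$$r\|\Sigma-S\|_F^2=\ell^2-2\ell(1-\beta'^2)+1+O(1/r),\qquad\mathbb E\langle h,\omega\rangle=\ell\beta'+1-\ell .$$
The derivation of (B.11) applies to it as well, and yields $r\inf G\le\frac12-2\beta-\frac12\ell^2+o(1)$.

*Lower bound.* Let $\Gamma=\mathbb E[(0,\eta)x^\top]$, so that $\mathbb E\langle h,\omega\rangle=\langle\Sigma,\Gamma\rangle$. For unit $u$, Cauchy-Schwarz gives $|u^\top\Gamma u|\le\|P^\perp u\|$. The matrix $K=P+\beta(\Gamma+\Gamma^\top-2I)$ therefore satisfies
$$K\preceq P,\qquad u^\top Ku\le(1-\beta)^2-(\|P^\perp u\|-\beta)^2\le\ell.\tag{B.12}$$
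Its positive part $K_+$ has rank at most $r$ and norm at most $\ell$. By (B.11),
$$rG\ge\frac12-2\beta+\frac1{2r}\Big(\|r\Sigma-K_+\|_F^2-\|K_+\|_F^2\Big)-o(1).$$
Comparison with the upper bound gives $\|r\Sigma-K_+\|_F^2=o(r)$ and $\|K_+\|_F^2=r\ell^2-o(r)$.

*The signal block.* If $\beta<1$, then $r-o(r)$ eigenvalues of $K$ equal $\ell-o(1)$. Let $\Pi$ project onto their eigenvectors, so that $\|K_+-\ell\Pi\|_F^2=o(r)$. By (B.12), every unit vector $u$ in the range of $\Pi$ has $\|Pu\|^2=1-\beta^2+o(1)$. Thus $P\Pi P$ has $r-o(r)$ eigenvalues equal to $1-\beta^2+o(1)$, and
$$\|rM_\Sigma-\ell(1-\beta^2)I_r\|_F^2=o(r).$$
This also holds for $\beta\ge1$, where $K_+=0$ and $\ell=0$. Therefore $\operatorname{Tr}(M_\Sigma/r)^{1/2}\to(1-\beta)_+^{3/2}(1+\beta)^{1/2}$, which proves Part 1.

**Part 2.** Fix $r\ge3$ and let $\kappa\to0$. Constants may depend on $r$. Write
$$\Sigma=\begin{pmatrix}M&Z^\top\\Z&W\end{pmatrix},\qquad Q=M-I_r/r,\qquad\Delta=\|Q\|_F+\|Z\|_F+\operatorname{Tr}W.$$
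Then $\mathbb E|D|\asymp(\mathbb ED^2)^{1/2}\asymp\Delta$. Since $\langle h,\omega\rangle=\eta^\top(Zg+W\zeta)$, singular value decompositions give
$$\mathbb E|\langle h,\omega\rangle|\le\|Z\|_*+\operatorname{Tr}W\le\sqrt r\|Z\|_F+\operatorname{Tr}W,\qquad\mathbb E\|\omega\|^2\le\operatorname{Tr}W.\tag{B.13}$$
Hence $\mathbb E\big|\|Y\|^2-y-D\big|=O(\kappa\Delta)$. For small $\kappa$, Cauchy-Schwarz and (B.10) yield
$$c\Delta^2\le\Big(\mathbb E\big|\|Y\|^2-y\big|\Big)^2\le C\,\mathbb E(\|Y\|-b)^2\le C'(\kappa\Delta+\kappa^3),$$
so $\Delta=O(\kappa)$.

*Lower bound.* It follows that $(\|Y\|-b)/\kappa=D/(2b\kappa)+o_P(1)$. The variables $D^2/(\kappa^2y)$ are uniformly integrable, because $\mathbb Ey^{-q}<\infty$ for $q<3/2$. Thus
$$\mathbb E(\|Y\|-b)^2\ge\mathbb E\frac{D^2}{4y}-o(\kappa^2).$$
Integrating over $\zeta$ first,
$$\mathbb E\frac{D^2}{4y}\ge\mathbb E\frac{(g^\top Qg+\operatorname{Tr}W)^2}{4y}+\|Z\|_F^2.$$
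The ratio $g^\top Qg/y$ is independent of $y=\|g\|^2/r$, and $\mathbb E[1/y]=r/(r-2)$. Consequently,
$$\mathbb E\frac{(g^\top Qg+\operatorname{Tr}W)(1-y)}y=\frac{2\operatorname{Tr}W}{r-2},\qquad\mathbb E\frac{(1-y)^2}y=\frac2{r-2}.$$
By Cauchy-Schwarz, $\mathbb E[D^2/(4y)]\ge(\operatorname{Tr}W)^2/(2(r-2))+\|Z\|_F^2$. Put $u=\operatorname{Tr}W/\kappa$ and $v=\|Z\|_F/\kappa$. Then (B.10) and (B.13) give
$$\frac G{\kappa^2}\ge\frac{(u-2(r-2))^2}{2(r-2)}+(v-\sqrt r)^2-(3r-4)-o(1).\tag{B.14}$$

*Upper bound.* Let $u_0=2(r-2)$, and split $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^r\times\mathbb R^{k}$ with $k\ge\kappa^{-2}$. Take
$$h=\Big(\sqrt{(1-\kappa u_0)/r}\;g+\kappa\sqrt r\,\zeta_1,\ \sqrt{\kappa u_0/k}\;\zeta_2\Big),\qquad\eta=(g,\zeta_2).$$
Then $\mathbb E\langle h,\omega\rangle=\kappa(r+u_0)+O(\kappa^2)$. In every $L^q$ with $q<\infty$,
$$\|Y\|^2-y=\kappa\big(u_0(1-y)+2g^\top\zeta_1\big)+O(\kappa^2).$$
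The bound $(\|Y\|-b)^2\le(\|Y\|^2-y)^2/y$ supplies uniform integrability, so
$$\frac G{\kappa^2}\longrightarrow\frac{u_0^2}{2(r-2)}+r-2(r+u_0)=-(3r-4).$$

Comparison with (B.14) forces $u\to2(r-2)$ along near-minimizers. Finally,
$$d_{\rm BW}^2(\Sigma,S)=\operatorname{Tr}W+\|M^{1/2}-I_r/\sqrt r\|_F^2=\kappa u+O(\kappa^2),$$
which proves Part 2. ∎
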